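# A Short Convergence Proof and a Correction for Federated Learning with Heterogeneous Local Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asynchronous-Adaptive Federated Learning (AAFL) lets each work node perform its own number of local gradient steps. Cheng, Luo, Xiong and Wu choose these numbers from a convergence bound, which is their main theorem. We show that this theorem is false as stated, even for two nodes with identical data, so it cannot be proved at full strength. Under the same hypotheses, we prove a corrected bound from a single lemma, with no auxiliary centralized sequence and no drift estimate. When the nodes share a Lipschitz constant, the corrected bound implies the published one, with its exact constants, in two cases. The first is equal iteration counts. The second is unequal counts below an explicit threshold, with a shared smoothness constant. Three examples show that neither added term can be removed and that the published error constant must change.**

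***Index Terms*—Federated learning, heterogeneous systems, local gradient descent, convergence analysis.**

## I. Introduction

Federated Learning (FL) trains a model on data that remain with their owners, such as the medical devices of several hospitals. In each round, work nodes take gradient steps on their own data and a server averages the results. Since devices differ in speed, the AAFL scheme of Cheng, Luo, Xiong and Wu [1] gives node $i$ its own iteration count $\tau_i$. The counts are selected using the bound of [1, Theorem 2], restated below as (6).

The argument in [1] compares each local trajectory with a centralized one. It passes through an exponential drift estimate, five lemmas, and a contradiction argument on an accuracy parameter. In this paper we ask how much of the bound is true, and how directly it can be proved.

Our proof rests on one observation. Along a local trajectory, let $\sigma$ be the smallest ratio of the loss gap to the distance from the minimizer. The loss gap and $\sigma$ times the distance then obey the same one-step inequality, and they are equal at one step. Adding up these inequalities bounds the loss of the submitted model.

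Our contributions are the following.

- We disprove the published bound. It can fail by an arbitrarily large factor, for every number of rounds (Proposition 2).
- We prove a corrected bound under the original hypotheses, for the whole range $0<\eta\beta_i\le2$ and for the last global model (Theorem 1).
- We deduce the published bound, unchanged, under explicit additional conditions (Corollary 1).

Table I lists the notation. Section II reviews earlier work and Section III sets up the problem. Section IV gives the convergence analysis, Section V the counterexamples, and Section VI the conclusion.

**TABLE I. Main notation**

| Symbol | Meaning |
|---|---|
| $F_i,\ F,\ p_i$ | Local loss, global loss, weight of node $i$ |
| $w_k,\ w_k^{i,\lambda}$ | Global model, local model after $\lambda$ steps |
| $w^*,\ w^f$ | Minimizer of $F$, best global model found |
| $\eta,\ \tau_i,\ K$ | Learning rate, local iteration count, number of rounds |
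| $\rho_i,\ \beta_i,\ \delta_i$ | Lipschitz, smoothness and divergence constants |
| $\rho,\ \beta,\ \bar\tau$ | Weighted means of $\rho_i,\ \beta_i,\ \tau_i$ |
| $e_k,\ I$ | The gap $F(w_k)-F(w^*)$, and $I=e_0$ |

## II. Related Work

Federated averaging is due to McMahan et al. [2]. Wang et al. [3] analyzed it for equal iteration counts through an auxiliary centralized sequence, and [1] adapts their method to unequal counts. We know of no other proof of the bound in [1], and no earlier correction of it.

Unequal counts are known to bias the limit of federated averaging [4], and our second example uses this effect. Pasechnyuk-Vilensky and Takáč [5] give convex guarantees for unequal counts using scalar recursions for the loss gap. Their methods rescale the learning rates and optimize the aggregation weights. They also assume that all local iterates stay in a fixed ball.

Several of our ingredients come from the study of gradient descent on one machine. Treating an update as an exact gradient step plus a bounded error is standard; see, e.g., [6]. The closest idea we know to our lemma is that of Sangsiri and Tao [7, Appendix E], who split a perturbed trajectory at its first small gradient and sum the changes in loss from there on. We split at the smallest ratio of gap to distance. The factor $1/4$ in our lemma is the one in the tight rate of Drori and Teboulle [8], for which [9] gives an elementary proof. The Huber function in our examples is the worst case in [8]. Our recursion over rounds has a form familiar from Frank–Wolfe analysis [10].

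## III. Preliminaries and Definitions

This section recalls the setting of [1] and states the published bound.

### A. Loss Function

There are $N$ work nodes. Node $i$ holds a fraction $p_i>0$ of the data and has loss $F_i:\mathbb R^n\to\mathbb R$. The global loss $F\triangleq\sum_ip_iF_i$ has a minimizer $w^*$. Norms are Euclidean. The hypotheses of [1, Theorem 2] are as follows.

*Assumption 1: Each $F_i$ is convex, $\rho_i$-Lipschitz and $\beta_i$-smooth, and $0<\eta\beta_i\le2$.*

*Definition 1 (Gradient Divergence): The number $\delta_i$ satisfies $\|\nabla F_i(w)-\nabla F(w)\|\le\delta_i$ for all $w$.*

By averaging, $F$ is convex, $\rho$-Lipschitz and $\beta$-smooth, where $\rho\triangleq\sum_ip_i\rho_i$ and $\beta\triangleq\sum_ip_i\beta_i$.

The only results we import are two textbook inequalities [11, Theorem 2.1.5]. For a convex $L$-smooth function $f$ on $\mathbb R^n$ and all $x,y$,

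$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\tag{1}$$

$$\|\nabla f(x)-\nabla f(y)\|^2\le L\,\langle\nabla f(x)-\nabla f(y),x-y\rangle.\tag{2}$$

### B. The Federated Averaging Algorithm

Fix positive integers $K,\tau_1,\dots,\tau_N$. In round $k=0,\dots,K-1$, each node starts from $w_k^{i,0}=w_k$, and

$$w_k^{i,\lambda+1}=w_k^{i,\lambda}-\eta\nabla F_i\big(w_k^{i,\lambda}\big),\qquad w_{k+1}=\sum_ip_i\,w_k^{i,\tau_i}.\tag{3}$$

As in the analysis of [1], the local gradients are exact. The output $w^f$ minimizes $F$ over $\{w_0,\dots,w_K\}$. We write $e_k\triangleq F(w_k)-F(w^*)$ and $I\triangleq e_0$.

### C. Problem Formulation

In [1], an auxiliary sequence runs gradient descent on $F$ from each $w_k$, and $1/\omega$ is the largest squared distance of its iterates from $w^*$. We use only the consequence that $\omega>0$ satisfies

$$\omega\,\|w_k-w^*\|^2\le1\qquad(0\le k<K).\tag{4}$$

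Put $\varphi_i\triangleq(1-\eta\beta_i/2)\,\omega$. The constants denoted $B_i$ and $C_i$ in [1] are

$$B\triangleq\sum_ip_i\rho_i\frac{\delta_i}{\beta_i}\big((1+\eta\beta_i)^{\tau_i}-1\big),\qquad C\triangleq\sum_ip_i\varphi_i\tau_i.\tag{5}$$

The assertion of [1, Theorem 2] is

$$F(w^f)-F(w^*)\le\sqrt{\frac{I}{K\eta C}+\frac{B}{\eta C}}+B.\tag{6}$$

If $\eta\beta=2$, then $C=0$, and both (6) and our bounds below are vacuous. We therefore take $\eta\beta<2$. Individual nodes may still have $\eta\beta_i=2$.

## IV. The Corrected Bound

We first bound the progress of one node in one round. We then average over nodes, sum over rounds, and compare the result with (6).

### A. Convergence Analysis

Let $\varphi\triangleq(1-\eta\beta/2)\,\omega$ and $\bar\tau\triangleq\sum_ip_i\tau_i$, and define

$$\bar B\triangleq\eta\rho\sum_ip_i\delta_i\tau_i,\qquad \bar C\triangleq\varphi\bar\tau,\qquad \kappa\triangleq\frac{\max_i\tau_i}{\bar\tau}.$$

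Here $\bar B$ is linear in the counts, whereas $B$ is exponential. The ratio $\kappa\ge1$ measures how unequal the counts are.

*Lemma 1: For every node $i$, round $k<K$ and $t\in[0,1]$,*

$$F\big(w_k^{i,\tau_i}\big)-F(w^*)\le(1-t)\,e_k+\frac{t^2}{4\eta\varphi\tau_i}+\eta\rho\delta_i\tau_i.\tag{7}$$

*Proof:* We follow the distance to $w^*$ up to the step with the smallest ratio of gap to distance, and follow the gap afterwards. The complete argument is in Appendix A. □

This lemma gives the main result directly.

*Theorem 1: Let Assumption 1 hold, and put*

$$E\triangleq\sqrt{\frac{I}{K\eta\bar C}+\frac{\bar B}{\eta\bar C}}.$$

*Then*

$$F(w^f)-F(w^*)\le F(w_K)-F(w^*)\le E+\kappa\bar B+\Big(1-\frac1\kappa\Big)^KI.\tag{8}$$

*If moreover $2\kappa\eta\bar C\min\{I,E\}\le1$, then*

$$F(w^f)-F(w^*)\le E.\tag{9}$$

*Proof:* Let $0<\alpha\le1/\kappa$. Apply (7) at node $i$ with $t=\alpha\tau_i/\bar\tau\le1$, and average with the weights $p_i$. Since $F$ is convex,

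$$e_{k+1}\le(1-\alpha)\,e_k+\frac{\alpha^2}{4\eta\bar C}+\bar B.\tag{10}$$

Summing the geometric series gives

$$e_K\le(1-\alpha)^KI+\frac{\alpha}{4\eta\bar C}+\frac{\bar B}{\alpha}.\tag{11}$$

If $E=0$, then $I=\bar B=0$, and letting $\alpha\to0$ proves both claims. Otherwise put $\alpha_0=2\eta\bar CE$.

- If $\alpha_0\le1/\kappa$, take $\alpha=\alpha_0$. Since $(1-\alpha)^K\le1/(K\alpha)$,
$$e_K\le\frac{I/K+\bar B}{\alpha_0}+\frac{\alpha_0}{4\eta\bar C}=\frac E2+\frac E2=E.$$
- If $\alpha_0>1/\kappa$, take $\alpha=1/\kappa$. Then $e_K\le(1-1/\kappa)^KI+E/2+\kappa\bar B$.

This proves (8). If $I\le E$, then (9) follows from $F(w^f)\le F(w_0)$. If $I>E$, the additional hypothesis says that $\alpha_0\le1/\kappa$, and the first case gives (9). □

The right side of (8) has the form of (6) plus two terms, $(\kappa-1)\bar B$ and $(1-1/\kappa)^KI$. Both vanish when the counts are equal.

### B. Recovering the Bound (6)

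*Corollary 1: Let Assumption 1 hold with all $\rho_i$ equal. Then (6) holds in each of the following cases:*

1. *All $\tau_i$ are equal. The bound then holds for $w_K$ as well.*
2. *All $\beta_i$ are equal and $2\eta\varphi I\max_i\tau_i\le1$. The final term $B$ can then be dropped.*

*The inequality in case 2 holds whenever $\eta\beta\max_i\tau_i\le1$.*

*Proof:* Bernoulli's inequality gives $\bar B\le B$, and in both cases $\bar C=C$. Case 1 follows from (8) with $\kappa=1$. Case 2 follows from (9), because $\kappa\bar C=\varphi\max_i\tau_i$. For the last statement, (1) at $x=w^*$ and (4) give $I\le\beta/(2\omega)$, so $2\varphi I\le\beta$. □

The default experimental values in [1] are $\eta=0.01$, $\tau_i\le100$ and $\omega\le5\times10^{-3}$, although $\omega$ is tuned there rather than computed. For these values, the inequality in case 2 holds whenever $I\le100$.

Theorem 1 uses the mean smoothness constant. When both $\beta_i$ and $\tau_i$ vary, the published constant $C$ can still be kept by enlarging $\bar B$. Nothing else in the paper depends on this variant.

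*Proposition 1: Let $\hat\rho=\max_i\rho_i$. Theorem 1 remains true when $\bar B$, $\bar C$ and $\kappa$ are replaced by $3\eta\hat\rho\sum_ip_i\delta_i\tau_i$, $C$ and $\max_i\varphi_i\tau_i/C$, respectively.*

*Proof:* See Appendix B. □

## V. Counterexample Analysis

### A. Setup

All examples are one-dimensional and use the Huber function

$$h(w)=\begin{cases}w^2/2,&|w|\le1,\\ |w|-1/2,&|w|>1.\end{cases}$$

It is convex, $1$-Lipschitz and $1$-smooth. We take $\eta=\beta_i=1$, so a gradient step on $h$ sends $w\ge0$ to $\max\{w-1,0\}$.

In each example $F$ is $h$ or $h/2$, so $w^*=0$ and $F(w^*)=0$. Every $w_k$ lies in $(0,w_0]$, and gradient descent on $F$ moves such points toward $0$. The constants of [1] are therefore

$$\omega=\frac1{w_0^2},\qquad C=\bar C=\frac{\bar\tau}{2w_0^2},\qquad B=\sum_ip_i\rho_i\delta_i(2^{\tau_i}-1).$$

Computing $\omega$ from a single later round could only decrease the right side of (6).

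### B. Results

*Proposition 2: Assumption 1 does not imply (6). In (8), the geometric term cannot be deleted, the coefficient $\kappa$ of $\bar B$ cannot be replaced by a constant, and $\bar B$ cannot be replaced by $B$.*

*Proof:* We give one example for each statement about (8). All three violate (6).

*1) Identical Data:* Take $F_1=F_2=h$, with $p_i=1/2$, $\rho_i=1$ and $\delta_i=0$. Let $(\tau_1,\tau_2)=(999,1)$, $w_0=3$ and $K=1$.

The nodes submit $0$ and $2$, so $w_1=1$. Also $I=5/2$, $C=250/9$ and $B=\bar B=0$. Hence

$$F(w^f)-F(w^*)=\frac12>\frac3{10}=\sqrt{\frac{I}{K\eta C}}.$$

This contradicts (6), and also (8) without its geometric term. In [1, Eq. (8)], the symbol $F(w_k)$ is also used for the mean loss of the submitted models. That mean is $3/4$ here, so (6) fails under this reading too.

*2) Failure for Every $K$:* Fix an integer $m\ge100$. Take

$$F_1=h,\qquad F_2(w)=h(w)-2w,\qquad F_3(w)=h(w)+2w,$$

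with $p_1=1/m$ and $p_2=p_3=(m-1)/(2m)$. Then $F=h$, and we may take $\rho_i=3$ and $(\delta_1,\delta_2,\delta_3)=(0,2,2)$. Let $w_0=m-1$, $\tau_1\ge m$, $\tau_2=5$ and $\tau_3=1$.

The nodes submit $0$, $m+4$ and $m-4$, whose weighted mean is again $m-1$. Thus $F(w^f)-F(w^*)=m-3/2$ for every $K$. On the other hand, $B<96$ and $\bar B<18$. As $\tau_1\to\infty$, we have $C\to\infty$ and $\kappa\to m$.

For large $\tau_1$, both $E$ and the square root in (6) are below $1$ for all $K$. The right side of (6) is then below $97$, while $m$ is arbitrary. Letting $K\to\infty$ in (8) shows that the coefficient of $\bar B$ must be at least $(m-5/2)/18$. It must therefore grow linearly in $\kappa$.

*3) Unequal Lipschitz Constants:* Take $F_1=0$ and $F_2=h$, with $p_i=1/2$, $(\rho_1,\rho_2)=(0,1)$ and $\delta_i=1/2$. Let $(\tau_1,\tau_2)=(74,1)$ and $w_0=K=100$.

Then $w_k=100-k/2$, so $F(w^f)-F(w^*)=24.75$. Here $I<50$, $B=1/4$, $C=3/1600$ and $\kappa<2$. The square root in (6) is below $20$. Even after adding $\kappa B+(1-1/\kappa)^KI$, the total is below $21$. □

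These examples locate two gaps in the argument of [1]. First, [1, Eq. (19)] passes from the near-optimality of one node's auxiliary iterate to that of the weighted mean over all nodes. Examples 1 and 2 refute this step. Second, the appendices of [1] use $F_i$ and $\nabla F_i$ where the definitions [1, Eqs. (9), (10)] have $F$ and $\nabla F$. This lets a node that never moves count as making progress, as in Example 3.

## VI. Conclusion and Future Work

The main bound of [1] does not hold in its stated generality. Under the same hypotheses, one lemma and a geometric series give the corrected bound (8), which yields the published bound in the cases of Corollary 1. The conditions of that corollary are sufficient, and we do not claim that they are necessary. Theorem 1 also shows that unequal iteration counts carry a cost, measured by $\kappa$. It remains to be tested whether including this cost in the AAFL control rule improves training.

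## Appendix A
## Proof of Lemma 1

Fix $i$ and $k$. Write $\tau=\tau_i$, $x_\lambda=w_k^{i,\lambda}$ and $a=\eta(1-\eta\beta/2)>0$. Define

$$\theta_\lambda=F(x_\lambda)-F(w^*),\qquad r_\lambda=\|x_\lambda-w^*\|,\qquad \sigma=\min_{0\le\lambda\le\tau}\frac{\theta_\lambda}{r_\lambda},$$

with $0/0$ read as $0$. Then $0\le\sigma\le\rho$, and $\theta_j=\sigma r_j$ for some index $j$.

*One step.* Let $\lambda<\tau$, $g=\nabla F(x_\lambda)$ and $y=x_\lambda-\eta g$. Convexity gives

$$\langle g,x_\lambda-w^*\rangle\ge\theta_\lambda\ge\sigma r_\lambda,\qquad\text{and hence}\qquad\|g\|\ge\sigma.\tag{12}$$

By (1), and by (2) with $\nabla F(w^*)=0$,

$$F(y)-F(w^*)\le\theta_\lambda-a\|g\|^2\le\theta_\lambda-a\sigma^2,$$

$$\|y-w^*\|^2\le r_\lambda^2-2a\langle g,x_\lambda-w^*\rangle\le r_\lambda^2-2a\sigma r_\lambda.$$

Since $2r_\lambda\|y-w^*\|\le r_\lambda^2+\|y-w^*\|^2$, the second line yields $\|y-w^*\|\le r_\lambda-a\sigma$. (If $r_\lambda=0$, then $\sigma=0$ and $y=w^*$, so this bound and (12) still hold.)

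The true next iterate satisfies $\|x_{\lambda+1}-y\|\le\eta\delta_i$. Because $F$ is $\rho$-Lipschitz and $\sigma\le\rho$, we obtain, with $d\triangleq a\sigma^2-\eta\rho\delta_i$,

$$\theta_{\lambda+1}\le\theta_\lambda-d,\qquad \sigma r_{\lambda+1}\le\sigma r_\lambda-d.\tag{13}$$

*Summation.* The first inequality in (13) gives $\theta_\tau\le\theta_0-\tau d$. Using the second before index $j$ and the first after it gives

$$\theta_\tau\le\theta_j-(\tau-j)d=\sigma r_j-(\tau-j)d\le\sigma r_0-\tau d.$$

Combining the two bounds with weights $1-t$ and $t$,

$$\theta_\tau\le(1-t)\theta_0+\big(t\sigma r_0-a\tau\sigma^2\big)+\eta\rho\delta_i\tau.$$

The quadratic in $\sigma$ is at most $t^2r_0^2/(4a\tau)$, which is at most $t^2/(4\eta\varphi\tau)$ by (4). Since $\theta_0=e_k$, this is (7). □

## Appendix B
## Proof of Proposition 1

Keep $x_\lambda,\theta_\lambda,r_\lambda,\sigma$ from Appendix A. Put $a_i=\eta(1-\eta\beta_i/2)\in[0,\eta]$ and $q=\nabla F_i(x_\lambda)$. We show that (13) also holds with $d=a_i\sigma^2-3\eta\hat\rho\delta_i$.

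By (12), $\|q\|\ge\sigma-\delta_i$, so $\|q\|^2\ge2\sigma\|q\|-\sigma^2\ge\sigma^2-2\sigma\delta_i$. The function $F-F_i$ is $\delta_i$-Lipschitz, and both $\sigma$ and $\|q\|$ are at most $\hat\rho$. Applying (1) to $F_i$ therefore gives

$$\theta_{\lambda+1}\le\theta_\lambda-a_i\|q\|^2+\eta\delta_i\|q\|\le\theta_\lambda-d.$$

Next let $u=q-\nabla F_i(w^*)$ and $z=x_\lambda-\eta u$. Since $\|\nabla F_i(w^*)\|\le\delta_i$, we have $\|x_{\lambda+1}-z\|\le\eta\delta_i$, and (12) gives $\langle u,x_\lambda-w^*\rangle\ge(\sigma-2\delta_i)r_\lambda$. Applying (2) to $F_i$,

$$\|z-w^*\|^2\le r_\lambda^2-2a_i(\sigma-2\delta_i)r_\lambda.$$

As in Appendix A, this implies $\|z-w^*\|\le r_\lambda-a_i(\sigma-2\delta_i)$. Hence $r_{\lambda+1}\le r_\lambda-a_i\sigma+3\eta\delta_i$, and so $\sigma r_{\lambda+1}\le\sigma r_\lambda-d$.

The summation in Appendix A now gives (7) with $\varphi_i$ in place of $\varphi$ and $3\hat\rho$ in place of $\rho$. If $\varphi_i=0$, we use it only with $t=0$, and the quadratic term is absent. Averaging with $t=\alpha\varphi_i\tau_i/C$ gives (10) with the new constants. The rest of the proof of Theorem 1 is unchanged. □
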